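# Short Proofs of Convergence for Multivariate Scale Curves

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wang and Serfling obtained two principal limit theorems for multivariate scale curves, one of strong and one of weak convergence. We give short direct proofs of both, uniformly over compact subintervals of $(0,1)$. Strong convergence of the depth-based curve is derived from the law of large numbers. We assume a continuous population curve, bounded central regions, and a sample depth that is strongly consistent uniformly, either on the whole space or, when its regions are connected, on bounded sets. No hypothesis on sample depth quantiles is needed. Weak convergence of the minimum volume ellipsoid curve, for continuous, strictly unimodal elliptical densities, is derived from Donsker's theorem for ellipsoids by two inequalities. Studentization follows for consistent depth and density estimators.

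## 1. Introduction and Preliminaries

The *scale curve* of Liu, Parelius and Singh (1999) measures the spread of a distribution $F$ on $\mathbb R^d$ through the volume of its deepest region of probability $p$. Wang and Serfling [**12**] studied its estimation. Their Theorem 3.1 gives uniform strong convergence of the sample curve. For elliptical $F$, their Theorems 3.2 and 3.3 give strong and studentized weak convergence of a modified curve based on smallest ellipsoids.

Those arguments rest on substantial earlier work. Strong convergence uses the contour theorem of Zuo and Serfling [**14**, Theorem 4.1], together with convergence of sample depth quantiles. The latter is assumed, and is verified in the elliptical case through He and Wang (1997). Weak convergence uses the generalized quantile theorem of Einmahl and Mason (1992), and the studentizing factor is obtained by a Jacobian calculation. The proofs below use none of these.

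Section 2 treats the depth-based curve, Section 3 treats the modified curve, and Section 4 examines the hypotheses. We first fix notation and describe related work.

**Population and sample curves.** Let $F_n$ be the empirical distribution of independent observations $X_1,\dots,X_n$ from $F$. Write $D=D(\cdot,F)$ and $D_n=D(\cdot,F_n)$ for the population and sample depths, both nonnegative Borel functions, and $|A|$ for volume. As in [**12**],
$$C(p)=\{D\ge\alpha(p)\},\qquad 0<p<1,$$
is the central region having probability exactly $p$. In particular, $\alpha(\cdot)$ is strictly decreasing. The smallest sample region of $F_n$-probability at least $p$ is $C_n(p)=\{D_n\ge\beta_n(p)\}$, where $\beta_n(p)$ is the $\lceil np\rceil$th largest of the $D_n(X_i)$. Thus
$$\beta_n(p)\ge\gamma\iff F_n\{D_n\ge\gamma\}\ge p. \tag{1.1}$$
The population and sample scale curves are $V(p)=|C(p)|$ and $V_n(p)=|C_n(p)|$.

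With $\mathcal E$ the class of all closed solid ellipsoids, the modified curves are
$$V^*(p)=\inf\{|A|:A\in\mathcal E,\ F(A)\ge p\},\qquad V_n^*(p)=\inf\{|A|:A\in\mathcal E,\ F_n(A)\ge p\}.$$
Throughout, $0<a\le b<1$. Weak convergence refers to the supremum norm on $[a,b]$, with outer probability where needed.

**Earlier work, and what is simplified.** Enclosing sample regions between population regions of neighboring *depth* is the method of Zuo and Serfling [**14**]; see also Dyckerhoff [**3**, Theorem 4.4]. We make the same kind of comparison at neighboring *probabilities*. The law of large numbers then locates the sample threshold, and the quantile hypothesis disappears. Clémençon and Thomas (2018) treat the case of a fixed scoring function in place of $D_n$. Wang (2019) obtains strong and weak convergence for more general depth-based spread processes; we have not been able to compare the proofs given there with ours.

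For the modified curve, Einmahl and Mason (1992) prove a limit theorem for an inverse process and then invert it. Polonik (1997) obtains Bahadur–Kiefer approximations in connection with consistency and rates for minimum volume sets, and his is the approach closest to ours. The identity (3.1) below is the familiar excess mass identity (Müller and Sawitzki, 1991; Polonik, 1995), and its use outside a thin shell is an idea of Polonik (1995). Our simplification is to bound *every* admissible ellipsoid from below at once, and to exhibit one explicit ellipsoid for the upper bound. There is then no inverse process to study and no minimizing set to select or prove consistent.

## 2. The depth-based scale curve

We work under

**Conditions B.**

(i) Each $C(p)$ is bounded.

(ii) $\sup_S|D_n-D|\to0$ a.s. for every bounded set $S$.

(iii) Either the regions $C_n(p)$ are connected, or (ii) holds also for $S=\mathbb R^d$.

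Theorem 3.1 of [**12**] assumes that $D$ vanishes at infinity, which gives B(i). It also assumes B(ii), a locally bounded derivative for $V$, and convergence of the sample depth quantiles. We need only continuity of $V$, and we drop the last assumption.

Condition B(iii) makes explicit a requirement that [**12**] leaves to the phrase "center-outward ordering". A depth that is nonincreasing along rays from a deepest point, as in the axioms of [**3**] and [**13**], has star-shaped regions and so satisfies it. The second alternative accommodates sample depths lacking that property, such as the simplicial depth. Section 4 shows that the conclusion can fail if no such requirement is made, and determines exactly when it holds.

THEOREM 2.1 (Uniform strong convergence). *Assume Conditions B, and let $0<3\varepsilon<\min\{a,1-b\}$. Almost surely, for all large $n$,*
$$C(p-3\varepsilon)\subset C_n(p)\subset C(p+3\varepsilon),\qquad a\le p\le b. \tag{2.1}$$
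*If, in addition, $V$ is continuous on $(0,1)$, then*
$$\sup_{p\in[a,b]}|V_n(p)-V(p)|\xrightarrow{a.s.}0. \tag{2.2}$$

PROOF. Fix $p\in[a,b]$, put $\alpha_j=\alpha(p+j\varepsilon)$, and let
$$\delta=\tfrac12\min\{\alpha_{-2}-\alpha_{-1},\ \alpha_1-\alpha_2\}>0.$$
Take a closed ball $S$ with $C(p+2\varepsilon)$ in its interior and $F(S^c)<\varepsilon$. Under the second alternative of B(iii), take $S=\mathbb R^d$ instead. By Conditions B and the strong law of large numbers, almost surely for all large $n$,
$$|D_n-D|<\delta\ \text{ on } S,\qquad F_n\big(C(p-\varepsilon)\cup S^c\big)<p<F_n\big(C(p+\varepsilon)\big).$$
The first relation gives
$$\{D_n\ge\alpha_{-1}+\delta\}\subset C(p-\varepsilon)\cup S^c,\qquad C(p+\varepsilon)\subset\{D_n\ge\alpha_1-\delta\}.$$
The second relation and (1.1) therefore give
$$\alpha_2+\delta\le\alpha_1-\delta\le\beta_n(p)<\alpha_{-1}+\delta\le\alpha_{-2}-\delta.$$
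Using $|D_n-D|<\delta$ on $S$ once more, we obtain
$$C(p-2\varepsilon)\subset C_n(p)\cap S\subset C(p+2\varepsilon). \tag{2.3}$$
When $S$ is a ball, (2.3) shows that the connected set $C_n(p)$ meets $S$ but not its boundary. So in either case $C_n(p)\cap S=C_n(p)$.

Apply this at the points of a finite partition of $[a,b]$ with mesh at most $\varepsilon$. Since the regions increase with $p$, (2.1) follows. Hence $|V_n(p)-V(p)|\le V(p+3\varepsilon)-V(p-3\varepsilon)$ on $[a,b]$. Letting $\varepsilon\to0$ along a sequence, we obtain (2.2) by uniform continuity. □

## 3. The modified scale curve

Section 3.1 records the required facts about $F$ and $F_n$. Section 3.2 proves convergence, and Section 3.3 treats studentization.

### 3.1. Elliptical densities and the empirical process

We use the following form of the conditions in [**12**].

**Conditions A.**

(i) $F$ has density $f(x)=(\det\Sigma)^{-1/2}h\big((x-\mu)'\Sigma^{-1}(x-\mu)\big)$, with $\Sigma$ positive definite.

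(ii) $h$ is continuous and nonincreasing on $[0,\infty)$, and strictly decreasing where positive.

(iii) $D$ is affine invariant and nonincreasing along rays from $\mu$.

The word "increasing" in A(ii) of [**12**] is a misprint, since $f$ would not be integrable. In A(iii) we have again spelled out the center-outward property. We do not require $F$ to have full support.

Assume A(i) and A(ii). Let $E(p)$ be the ellipsoid $\{(x-\mu)'\Sigma^{-1}(x-\mu)\le r(p)\}$ of probability $p$, and let $c(p)$ be the value of $f$ on its boundary. The function $r$ is continuous and strictly increasing on $(0,1)$. Consequently $c$ is positive, continuous and strictly decreasing, and $E(p)=\{f\ge c(p)\}$.

LEMMA 3.1. *Under A(i) and A(ii), every Borel set $A$ of finite volume satisfies*
$$c(p)\big(|A|-|E(p)|\big)=F(A)-p+\int_{A\triangle E(p)}|f-c(p)|\,dx. \tag{3.1}$$
*Moreover, $V^*(p)=|E(p)|$, and $V^*$ has derivative $v^*(p)=1/c(p)$.*

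PROOF. Integrating
$$(1_A-1_{E(p)})\,(c(p)-f)=1_{A\triangle E(p)}\,|f-c(p)|$$
gives (3.1). It follows that $F(A)\ge p$ implies $|A|\ge|E(p)|$, so $V^*(p)=|E(p)|$. For $p<q$, the shell $E(q)\setminus E(p)$ has probability $q-p$, and on it $c(q)\le f\le c(p)$. Its volume is therefore between $(q-p)/c(p)$ and $(q-p)/c(q)$, which gives the derivative. □

Put $G_n=n^{1/2}(F_n-F)$. Ellipsoids are defined by quadratic inequalities and so form a Vapnik–Chervonenkis class. The Glivenko–Cantelli and Donsker theorems for such classes (Dudley, 1978; van der Vaart and Wellner, 1996, Sections 2.4–2.6) give the following, for every $F$.

(E1) $\sup_{\mathcal E}|F_n-F|\to0$ a.s.

(E2) For each $\varepsilon>0$ there are $K<\infty$ and $\delta>0$ such that, for all large $n$, with probability at least $1-\varepsilon$,
$$\sup_{\mathcal E}|G_n|\le K,\qquad |G_n(A)-G_n(A')|\le\varepsilon\ \text{ for all }A,A'\in\mathcal E\text{ with }F(A\triangle A')\le3\delta. \tag{3.2}$$

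The sets $E(p)$ are nested and have probability $p$. Hence $W_n(p)=G_n(E(p))$ is a uniform empirical process, and it converges weakly to the Brownian bridge $B$. No other limit theory is used in Section 3.2.

### 3.2. Uniform strong and weak convergence

THEOREM 3.1. *Under A(i) and A(ii), $\sup_{[a,b]}|V_n^*-V^*|\to0$ a.s. Furthermore, the process*
$$Z_n(p)=n^{1/2}\,v^*(p)^{-1}\big(V_n^*(p)-V^*(p)\big),\qquad a\le p\le b,$$
*satisfies $\sup_{[a,b]}|Z_n+W_n|\xrightarrow{p}0$, and so converges weakly to $B$ over $[a,b]$.*

PROOF. With $e_n=\sup_{\mathcal E}|F_n-F|$, the definitions give
$$V^*(p-e_n)\le V_n^*(p)\le V^*(p+e_n)$$
once $e_n<\min\{a,1-b\}$. The first assertion follows from (E1) and the continuity of $V^*$.

For the second, fix $\varepsilon>0$ and take $K,\delta$ from (E2), with $\delta<\min\{a,1-b\}$. We show that on the event (3.2), for all $n$ beyond a nonrandom bound,
$$-\varepsilon\le Z_n(p)+W_n(p)\le2\varepsilon,\qquad a\le p\le b. \tag{3.3}$$

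*Upper bound.* Let $q=p+n^{-1/2}(\varepsilon-W_n(p))$. Then $F(E(q)\triangle E(p))=|q-p|\le n^{-1/2}(K+\varepsilon)\le\delta$ for large $n$, so
$$n^{1/2}\big(F_n(E(q))-p\big)=\varepsilon+W_n(q)-W_n(p)\ge0.$$
Thus $V_n^*(p)\le V^*(q)$. By the mean value theorem, for some $\xi$ between $p$ and $q$,
$$Z_n(p)\le\frac{c(p)}{c(\xi)}\big(\varepsilon-W_n(p)\big).$$
The ratio tends to $1$ uniformly and $|W_n|\le K$. This gives the upper bound in (3.3).

*Lower bound.* Let $A$ be any ellipsoid with $F_n(A)\ge p$. Then $n^{1/2}(F(A)-p)\ge-G_n(A)$, and (3.1) yields
$$n^{1/2}c(p)\big(|A|-V^*(p)\big)\ge-G_n(A)+n^{1/2}\int_{A\triangle E(p)}|f-c(p)|\,dx. \tag{3.4}$$
If $F(A\triangle E(p))\le3\delta$, the right side is at least $-W_n(p)-\varepsilon$ by (3.2).

Otherwise, $A\triangle E(p)$ has probability more than $\delta$ outside the shell $E(p+\delta)\setminus E(p-\delta)$. Outside this shell, either $f\ge c(p-\delta)$ or $f<c(p+\delta)$. In both cases $|f-c(p)|\ge\eta f$, where
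$$\eta=1-\max_{a-\delta\le s\le b}\frac{c(s+\delta)}{c(s)}>0.$$
The right side of (3.4) is then at least $-K+n^{1/2}\eta\delta$. For large $n$ this exceeds $K$, and $K\ge-W_n(p)$. Taking the infimum over $A$ gives the lower bound in (3.3).

Since $\varepsilon$ is arbitrary and $-B$ has the same law as $B$, the proof is complete. □

This proves Theorem 3.2 and Lemma 3.2 of [**12**].

### 3.3. The studentized version

Given a density estimator $f_n$, Wang and Serfling estimate $v^*(p)$ by $v_n(p)$, where
$$1/v_n(p)=\text{average of }f_n(X_i)\text{ over the }X_i\text{ lying on }\partial C_n(\lfloor np\rfloor/n).$$
Should no observation lie on that boundary, any boundary point may be used. Their Theorem 3.3 leaves its consistency conditions on $f_n$ and $D_n$ unspecified. We state ours explicitly.

THEOREM 3.2. *Assume Conditions A, B(ii) and B(iii), and let $\sup_S|f_n-f|\xrightarrow{p}0$ for every bounded $S$. Then*
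$$n^{1/2}\,v_n(p)^{-1}\big(V_n^*(p)-V^*(p)\big),\qquad a\le p\le b,$$
*converges weakly to $B$ over $[a,b]$.*

PROOF. For orthogonal $O$, the map $x\mapsto\mu+\Sigma^{1/2}O\Sigma^{-1/2}(x-\mu)$ preserves $F$, and hence preserves $D$. So $D$ is a nonincreasing function of $(x-\mu)'\Sigma^{-1}(x-\mu)$, and $C(p)$ is $E(p)$ or its interior. In particular, B(i) holds.

Apply (2.1) on $[a/2,b]$. For each small $\varepsilon>0$, almost surely for all large $n$,
$$E(p-4\varepsilon)\subset C_n(\lfloor np\rfloor/n)\subset E(p+4\varepsilon),\qquad a\le p\le b.$$
On the boundary of the middle set, $f$ therefore lies between $c(p+4\varepsilon)$ and $c(p-4\varepsilon)$, as does $c(p)$. Averaging gives
$$\big|v_n(p)^{-1}-c(p)\big|\le c(p-4\varepsilon)-c(p+4\varepsilon)+\sup_{E(b+4\varepsilon)}|f_n-f|.$$
By uniform continuity of $c$, we get $v_n^{-1}\to c$ in probability, uniformly on $[a,b]$. Since $c\ge c(b)>0$ there, Theorem 3.1 and Slutsky's lemma finish the proof. □

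## 4. Complements

**The role of B(iii).** Convergence on bounded sets cannot by itself control distant parts of a sample region. Let $F$ be standard normal and $D(x)=e^{-|x|}$, and let $D_n$ agree with $D$ except that it equals $1$ on $[n,n+1]$. Almost surely, for large $n$, none of $X_1,\dots,X_n$ lies in that interval, so $\beta_n(p)\to\alpha(p)$. All four numbered hypotheses of Theorem 3.1 of [**12**] hold, yet $V_n(p)\to V(p)+1$. That theorem must therefore be read with some restriction on the sample depth, such as the center-outward property.

Volume escaping to infinity is the only obstruction. Assume just B(i), B(ii) and continuity of $V$, and fix a ball $S_0$ containing $C(t)$ for some $t\in(b,1)$. The derivation of (2.3), with $S$ any sufficiently large ball, did not use B(iii). For $S\supset S_0$ and $b+2\varepsilon\le t$, it shows that $C_n(p)\cap S=C_n(p)\cap S_0$. The last paragraph of the proof of Theorem 2.1 then gives
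$$\sup_{p\in[a,b]}\big|\,|C_n(p)\cap S_0|-V(p)\,\big|\xrightarrow{a.s.}0.$$
By nesting, (2.2) holds *if and only if* $|C_n(b)\setminus S_0|\to0$ a.s. Thus the same argument covers every case in which the conclusion is true.

**Weakly consistent depths.** Suppose the convergence of $D_n$ in Conditions B holds only in probability. The same proof gives (2.1) with probability tending to one, which suffices for Theorem 3.2.

**Other classes of sets.** Lemma 3.1 and Theorem 3.1 use no geometry of ellipsoids. They hold for any class satisfying (E1) and (E2) that contains level sets $\{f\ge c(p)\}$ of probability $p$, $0<p<1$, with $c$ positive, continuous and strictly decreasing. We make no claim about weak convergence of the unmodified curve $V_n$, for which see Wang (2019).
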